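# Merging Is Harder than Streaming: Optimal Distributed Summaries in Minkowski $p$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cormode, Dickens and Woodruff summarize an $n\times d$ matrix in the $\ell_p$ norm by merging and reducing along a tree, losing a factor $\mathrm{poly}(d)$ at each level. In a stream this loss is now known to be avoidable. We show that on a tree it is unavoidable, for every $p>2$ and every kind of small summary, and we determine its size. For $2\le q<p\le\infty$ and $d^{\omega(1)}\le n\le 2^{d^{o(1)}}$, the best deterministic mergeable summary of $d^{1+q/2+o(1)}$ bits has distortion $n^{1/q-1/p\pm o(1)}$. Thus at near-quadratic size, the Gram matrix together with Hölder's inequality is essentially optimal. For $p=\infty$ and $n^\gamma$-bit messages, the optimal distortion is $(d/\log n)^{\Theta(1/\gamma)}$, with or without randomness. The lower bounds extend to regression.

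## 1 Introduction

When the rows of a matrix $A$ are spread over many machines, a standard way to solve regression problems is to pass small summaries up a tree. Each machine merges what it receives and compresses the result. The final summary should estimate $\|Ax\|_p$ for every $x$.

Cormode, Dickens and Woodruff (2018), henceforth CDW, gave a deterministic method of this kind using well-conditioned bases. Machines hold $n^\gamma$ rows and send $d\times d$ matrices. The tree has $O(1/\gamma)$ levels, and the distortion is $d^{O(1/\gamma)}$. The same algorithm runs in a stream, and CDW regard the two models as close relatives.

Woodruff and Yasuda (2022) later removed the exponent $1/\gamma$ in the streaming model. For $2<p\le\infty$ they obtain distortion $O((d\log n)^{1/2-1/p})$ deterministically, in $d^2\,\mathrm{polylog}(n)$ bits. This makes the exponent look like a defect of merge-and-reduce. We ask whether it can be removed on the tree as well:

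*If machines may send arbitrary messages and perform arbitrary computations, must the distortion still multiply from level to level?*

It must. The reason is that sibling subtrees have no common well-conditioned basis, and we show that no short message can make up for this.

**Summary of Results.** All upper bounds are deterministic. The lower bounds assume nothing about the form of a summary.

**Section 3** proves a lower bound for every tree. It is exponential in a Strahler-type rank, which is $1$ for a stream and equals the height for a wide balanced tree.

**Section 4** matches this bound for deterministic summaries. With $s$ bits on a wide tree of constant height $h$, the optimal distortion is $(d^{1+p/2}/s)^{h/p}$ up to logarithmic factors. This section also gives the sharp exponent $1/q-1/p$ for mergeable summaries.

**Section 5** treats $p=\infty$. It gives nearly matching bounds for each individual tree, and an elimination scheme that attains $(d/\log n)^{\Theta(1/\gamma)}$.

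**Section 6** transfers the lower bound to regression. It also shows that the additive guarantee for $\ell_\infty$-regression stated by CDW cannot hold in polynomial space.

**Comparison to Related Work.** To our knowledge, no earlier lower bound for this problem grows with the number of levels.

*A single compression:* Li, Wang and Woodruff (2021) and Woodruff and Yasuda (2022) determined the trade-off between size and distortion when one machine sees all of $A$. This is our case $h=1$. Composable coresets (Indyk et al., 2020) likewise compress once. Such arguments cannot give a lower bound above $O(\sqrt d)$, since one ellipsoid achieves that distortion.

*Streaming embeddings:* for fixed $p$, merge-and-reduce gives distortion $1+\varepsilon$ with about $d^{\max(2,1+p/2)}$ words; see Woodruff and Yasuda (2022), and Wang et al. (2026) for recent refinements. We study what happens below that size. Woodruff and Yasuda remark that many of their summaries can be merged with little overhead. Our results show that, below that size, the overhead must accumulate under repeated merging.

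*Separating the models:* Feldman et al. (2006) separate streaming from merging using a promise problem designed for the purpose. Price and Xun (2024) prove a polynomial separation for PCA. For $\ell_\infty$ embeddings in polynomial space, our gap in distortion is $\mathrm{poly}(d)$ against $2^{\Omega(d/\log d)}$.

*Techniques:* each level of the lower bound uses standard indexing and concentration arguments. The new ingredient is the instance that makes their losses multiply. The upper bounds borrow Gaussian smoothing from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), the tensor-power argument of Barvinok (2014), and the ideas of pairwise and tournament pivoting (Sorensen, 1985; Grigori et al., 2011).

## 2 Preliminaries and Notation

The input is $A\in\mathbb Z^{n\times d}$, where $n\ge d$ and $d$ is sufficiently large. Entries are bounded by $n^{C_0}$ for a sufficiently large constant $C_0$. The letters $c,C$ denote positive absolute constants that may change between statements, and $\log$ has base $2$.

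**Definition 2.1.** A summary has *distortion* $D$ if it determines a function $Q$ with $\|Ax\|_p\le Q(x)\le D\|Ax\|_p$ for all $x$. A randomized summary may use public coins, and need only satisfy this with probability $9/10$ for each fixed $A$ and $x$.

An *$L_p$-seminorm* is a finite function of the form $f(x)=(\int|\langle a,x\rangle|^p\,d\mu(a))^{1/p}$. This class is closed under $\ell_p$-sums and linear substitutions. It contains $\|x\|_p$ and, by taking $\mu$ Gaussian, $\|x\|_2$.

**Theorem 2.2** (Lewis, 1978). *Let $f$ be an $L_p$-norm on $\mathbb R^d$ with $2\le p<\infty$. There are an invertible matrix $S$ and a probability measure $\nu$ on the unit sphere such that $f(x)^p=\int|\langle\theta,Sx\rangle|^p\,d\nu(\theta)$ and $\int\theta\theta^T d\nu=\mathrm{Id}/d$.*

**Theorem 2.3** (Woodruff and Yasuda, 2022, Theorem 1.3). *A deterministic one-pass algorithm using $O(d^2\log^2n)$ bits maintains a subset $B$ of the rows of $A$ such that $\|Ax\|_\infty\le O(\sqrt{d\log n})\,\|Bx\|_\infty$ for all $x$.*

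We also use a consequence of Cramer's rule. If a basis for the span of a finite set is chosen from that set with maximum volume, then every member of the set has coefficients in $[-1,1]$.

### 2.1 Computation Models

**The Distributed Summary Model:** A rooted tree $T$ has one row of $A$ at each leaf, and each leaf hands its row to its parent. Every internal node computes an $s$-bit message from what its children send. The root's message is the summary. Nodes know $T$ and their own positions, and their computation is unrestricted. We write $T_{N,h}$ for the complete $N$-ary tree of height $h$.

**The Streaming Model:** This is the case in which the internal nodes form a path and each receives one new row.

**Mergeable Summaries** (Agarwal et al., 2013): A single rule combines two $s$-bit summaries into one, and the guarantee must hold for every order of merging at most $n$ rows. Such a rule gives an $s$-bit protocol on every tree.

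**Definition 2.4** (Rank). Fix $N\ge2$. Leaves have rank $0$. Suppose the largest rank among the children of a node is $j$. The node has rank $j+1$ if it has $N$ pairwise incomparable descendants of rank $j$, and rank $j$ otherwise. The rank of the root is $\rho_N(T)$. A node is *minimal* if none of its children has the same rank.

For $N=2$ this is the Horton–Strahler number. Note that the subtree of a rank-$j$ node contains fewer than $N$ minimal nodes of rank $j$.

**Fact 1.** If $\rho_N(T)\ge h$, then $n\ge N^h$, and a protocol on $T$ gives one on $T_{N,h}$ with the same size and distortion. To see this, choose a minimal node of rank $h$, then $N$ incomparable minimal nodes of rank $h-1$ below it, and so on down to the leaves. Set all other rows to zero. Each chosen node's message is then determined by those of its $N$ chosen descendants.

**Fact 2.** If $T$ has height at most $H$ and fan-in at most $F$, then $n\le(NHF)^{\rho_N(T)+1}$. Indeed, a node of rank $0$ has fewer than $N$ leaves below it. Below a node of rank $j\ge1$, the rank-$j$ nodes lie on fewer than $N$ paths, and fewer than $NHF$ subtrees of smaller rank hang from these paths.

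**Fact 3** (after Bentley and Saxe, 1980). Suppose one reduce rule gives $s$-bit messages and distortion $D$ on $T_{F,t}$ for all $t\le\log_F n$, and a row fits in $s$ bits. Then there is a mergeable summary with $O(sF\log n)$ bits and distortion $D$. It keeps fewer than $F$ messages of each level, and reduces any $F$ messages of one level to one message of the next. A query is answered by the $\ell_p$-sum of the estimates.

## 3 A Lower Bound for Every Tree

**Theorem 3.1.** *Let $2<p\le\infty$, $N\ge d$ and $\bar p=\min\{p,\ln N\}$. Let $T$ satisfy $\rho_N(T)\ge h\ge1$. Every deterministic protocol on $T$ with $s\le cNd/h^2$, and every randomized protocol on $T$ with $s\le cN/h^2$, has distortion at least*
$$D^*=\left(\frac{c}{N^{1/p}}\sqrt{\frac{d}{h\bar p}}\right)^{h}.$$

The construction gives each level its own block of $k\approx d/h$ columns. A node that receives $N$ random sign vectors in its block cannot remember them. It therefore cannot tell whether a later query $u$ is one of them or is fresh. For $p=\infty$ the two answers are $k$ and roughly $\sqrt k$.

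To repeat the loss, we turn this unknown quantity into the length of a new vector. The shear $\mathrm{Id}+vu^T$ copies the value $\langle u,z\rangle$ of each row $z$ along a direction $v$ in the next block. The parent now receives $N$ directions whose lengths it does not know, and it must forget the directions as well.

The difficulty is that the sheared rows reveal $u$ to the child. We therefore apply one random triangular change of basis $\Gamma$ to the entire input. Its distribution is almost invariant under the shears (it is uniform on a Følner set of a nilpotent group). The column space is unchanged, but a subtree cannot separate its own shear from $\Gamma$. A streaming algorithm escapes because it can learn about $\Gamma$ from earlier rows. The proof is in Appendix A.

## 4 $\ell_p$-Subspace Embeddings

The single-compression summary of Woodruff and Yasuda embeds into $\ell_q$ with $q<p$. To iterate, we need a summary that is again an $L_p$-seminorm. Ours consists of $r$ sampled rows together with a small multiple of the Lewis ellipsoid, which absorbs the sampling error.

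**Theorem 4.1.** *Let $2\le p<\infty$ and $d\le r\le n$. On every tree of height at most $h$, there is a deterministic protocol with $O(rd(\log n+h\log d))$-bit messages and distortion*
$$\Big(C+C\sqrt d\,\big(\log^2 r/r\big)^{1/p}\Big)^h.$$

**Corollary 4.2.** *Fix $2<p<\infty$ and $h$. Suppose $d^2\log^2d\le s\le d^{1+p/2}$ and $s\le F\le\mathrm{poly}(d)$. The optimal distortion of a deterministic $s$-bit protocol on $T_{F,h}$ is $(d^{1+p/2}/s)^{h/p}$, up to a factor $\mathrm{polylog}(d)$.*

For messages of the size used by CDW, this is about $d^{h(1/2-1/p)}$. So their exponential dependence on the height is necessary for every $p>2$. When the tree is not known in advance, the answer takes a simpler form.

**Theorem 4.3.** *Fix $2\le q<p\le\infty$, and let $d\to\infty$ with $d^{\omega(1)}\le n\le2^{d^{o(1)}}$. Every deterministic mergeable $\ell_p$ summary of at most $d^{1+q/2+o(1)}$ bits has distortion at least $n^{1/q-1/p-o(1)}$. Some summary of that size has distortion $n^{1/q-1/p+o(1)}$.*

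In words, it is optimal to summarize accurately in the largest $\ell_q$ norm one can afford and then apply Hölder's inequality. For $q=2$ this means storing $A^TA$.

These results concern message size, and we do not claim that the reduce step of Theorem 4.1 runs in deterministic polynomial time. We also do not determine the sharp exponent for randomized summaries, where Theorem 3.1 allows a factor $d$ fewer bits. Proofs are in Appendix B.

## 5 $\ell_\infty$-Subspace Embeddings

For $p=\infty$ the rank governs the distortion on each individual tree, up to a factor $\mathrm{poly}(d,\log n)$ in message size.

**Theorem 5.1.** *Let $p=\infty$, $N\ge d$ and $\rho=\rho_N(T)\ge1$. A deterministic protocol on $T$ with $O(Nd^2\log^2n)$-bit messages has distortion $(Cd\log n)^{\rho/2}$. Every randomized protocol on $T$ with $s\le cN/\log^2n$ has distortion at least $(cd/\log n)^{\rho/2}$.*

These bounds drift apart as $\log n$ approaches $d$. In the hard instance each level uses up its own columns, which suggests that an algorithm should not pay for all $d$ columns at every level. We achieve this by block Gaussian elimination in a column order shared by all nodes. Errors can then move only from earlier blocks to later ones.

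**Theorem 5.2.** *Let $p=\infty$ and $\ell\ge1$. On every tree of height at most $h$, there is a deterministic protocol with $2^\ell\,\mathrm{poly}(d,h,\log n)$-bit messages and distortion $(2+d/(h\ell))^{O(h)}$.*

**Theorem 5.3.** *Let $p=\infty$, $n\le2^{cd}$ and $s=n^\gamma\ge d^C$, where $\gamma\le1/8$ need not be constant. On every tree whose height and fan-in are at most $s$, the optimal distortion with $s$-bit messages is*
$$(d/\log n)^{\Theta(1/\gamma)},$$
*for both deterministic and randomized protocols. The same holds for $s$-bit mergeable summaries.*

Choosing the tree cleverly therefore does not help, unless the tree is very deep or very wide. For $s=\mathrm{poly}(d)$ and $n=2^{cd}$ the optimal distortion is $2^{\Theta(d/\log d)}$, whereas Theorem 2.3 gives $O(d)$ in a stream. Proofs are in Appendix C.

## 6 Application: Regression

**$\ell_p$-Regression Problem:** Given $A$ and $b$, output $\hat x$ with $\|A\hat x-b\|_p\le D\min_x\|Ax-b\|_p$.

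A summary of $[A,b]$ with distortion $D$ solves this problem, so our upper bounds carry over. Finding one good vector might have been easier than estimating every norm, but the lower bound carries over too. Let $T^+$ be the tree whose root has as children two copies of $T$ and $2d$ further leaves. We place no limit on the output size of this root.

**Theorem 6.1.** *Under the hypotheses of Theorem 3.1, a protocol on $T^+$ for $\ell_p$-regression in $2d+1$ variables has approximation factor at least $D^*$. A randomized protocol need only succeed with probability $9/10$.*

CDW (their Theorem 6.1) state that $\ell_\infty$-regression can be solved in one pass with additive error $\varepsilon\|b\|_p$ and space $d^{O(p)}/\varepsilon^{O(1)}$. One level of our instance already rules this out.

**Proposition 6.2.** *Let $p\ge1$ and $s\ge d$. Suppose a one-pass algorithm with $s$ bits solves $\ell_\infty$-regression in $d+1$ variables with additive error $\varepsilon\|b\|_p$, with probability $9/10$. Then $\varepsilon\ge1-O((\log s/d)^{1/4})$. This holds even for streams of $O(s)$ rows in which $b$ has one nonzero entry.*

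The proof in CDW assumes that any solution at least as good as $x=0$ has norm at most $\mathrm{poly}(d)\|b\|_p$ in an $\ell_p$ well-conditioned basis. Comparison with $0$ bounds only $\|Ax\|_\infty$, and $\|Ax\|_p$ may be $n^{1/p}$ times larger. Proofs are in Appendix D.

# Supplementary Material

## A Proofs for Section 3

Let $k=\lfloor(d-1)/h\rfloor\ge1$. We use $1+hk$ coordinates and pad with zero columns. Block $0$ is a single coordinate with unit vector $e_0$, and each of blocks $1,\dots,h$ has $k$ coordinates. Put $\mathcal C_0=\{e_0\}$. For $j\ge1$, let $\mathcal C_j$ be the set of vectors with entries $\pm1$ on block $j$ and zero elsewhere.

**The instances.** We define distributions $\mathrm{No}_j$ and $\mathrm{Yes}_j$ on pairs $(Z,u)$. Here $u\in\mathcal C_j$, and $Z$ has $N^j$ columns supported on blocks $0,\dots,j$. For $j=0$ both distributions give $(e_0,e_0)$.

To sample $\mathrm{No}_j$, draw the following independently: pairs $(Z_i,u_i)\sim\mathrm{No}_{j-1}$ for $i\le N$, and uniform vectors $v_1,\dots,v_N,u\in\mathcal C_j$. Set
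$$g_i=\mathrm{Id}+v_iu_i^T,\qquad Z=[\,g_1Z_1,\dots,g_NZ_N\,].$$
To sample $\mathrm{Yes}_j$, choose a uniform index $i^*$ and make two changes: draw $(Z_{i^*},u_{i^*})$ from $\mathrm{Yes}_{j-1}$, and set $u=v_{i^*}$.

Since $u^TZ_i=0$, in both cases
$$u^Tg_iZ_i=\langle u,v_i\rangle\,u_i^TZ_i.\tag{1}$$

**The change of basis.** Put $R=50h^2k^3$ and $\epsilon=1/(100h)$. Let $\Gamma$ be block lower triangular with identity diagonal blocks. For $a>b$, the entries of block $(a,b)$ are independent uniform integers in $[-R^{a-b},R^{a-b}]$. The matrix $\Gamma$ is independent of everything else.

For a level-$h$ pair $(Z,u)$, the input and query are
$$A=(\Gamma Z)^T,\qquad x=\Gamma^{-T}u,\qquad\text{so that}\qquad Ax=Z^Tu.$$
Entries of $Z$ are at most $k^h$ in absolute value, and $\Gamma^{-1}=\sum_{l\le h}(\mathrm{Id}-\Gamma)^l$. Hence $A$ and $x$ are integral, with entries bounded by $d^{O(h)}\le n^{O(1)}$.

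For a deterministic protocol $\Pi$ on $T_{N,j}$, we write $\Pi(Y)$ for the root's message when the leaves hold the columns of $Y$. We extend $\Pi$ arbitrarily to all integer inputs. The protocol on the $i$th subtree is $\Pi_i$.

**Lemma A.1.** *Fix $1\le j\le h$, $v\in\mathcal C_j$ and $w\in\mathcal C_{j-1}$. The laws of $\Gamma(\mathrm{Id}+vw^T)$ and $\Gamma$ are within total variation distance $\epsilon$.*

*Proof.* The multiplication changes only block column $j-1$. For $a\ge j$ it adds $\Gamma_{a,j}vw^T$ to block $(a,j-1)$. Condition on all other block columns. Then each affected entry is uniform on $2R^{a-j+1}+1$ consecutive integers and is shifted by a fixed integer of size at most $kR^{a-j}$. This moves its law by at most $k/(2R)$. At most $hk^2$ entries are affected, so the total is at most $hk^3/(2R)=\epsilon$. ∎

Define
$$\alpha=10\big(eN^{1/p}\sqrt{\bar pk}\big)^h,\qquad\beta=(k/2)^h.$$

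**Lemma A.2.** *Under $\mathrm{Yes}_h$, we always have $\|Ax\|_p\ge\beta$. Under $\mathrm{No}_h$, we have $\|Ax\|_p\le\alpha$ with probability at least $0.99$.*

*Proof.* Under $\mathrm{Yes}_h$, applying (1) along the indices $i^*$ gives an entry of $Z^Tu$ equal to $k^h$.

Under $\mathrm{No}_h$, Khintchine's inequality gives $\mathbb E|\langle u,v_i\rangle|^{\bar p}\le(\bar pk)^{\bar p/2}$. By (1) and independence,
$$\mathbb E\|Z^Tu\|_{\bar p}^{\bar p}\le\big(N(\bar pk)^{\bar p/2}\big)^h.$$
The claim follows from Markov's inequality, since $2\le\bar p\le p$ and $N^{1/\bar p}\le eN^{1/p}$. ∎

**Lemma A.3.** *Let $s\le N/(1200h^2)$, and let $\Pi$ be a deterministic $s$-bit protocol on $T_{N,h}$. The laws of $(\Gamma,u,\Pi(\Gamma Z))$ under $\mathrm{Yes}_h$ and $\mathrm{No}_h$ are within total variation distance $0.05$.*

*Proof.* Let $\delta_j$ be the supremum of the corresponding distance at level $j$, over all $s$-bit protocols on $T_{N,j}$. Then $\delta_0=0$. For $j\ge1$ write $M=\Pi(\Gamma Z)$. We use a hybrid distribution in which all children are drawn from $\mathrm{No}_{j-1}$ but $u=v_{i^*}$.

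*The hybrid against $\mathrm{No}_j$.* The pair $(\Gamma,M)$ has the same law in both. Under $\mathrm{No}_j$, the vector $u$ is uniform and independent of this pair. The $v_i$ are independent of one another and of $\Gamma$, so the mutual informations satisfy
$$\sum_i I(v_i;\Gamma,M)\le H(M\mid\Gamma)\le s.$$
By Pinsker's and Jensen's inequalities, the distance is at most $\sqrt{s/N}$.

*The hybrid against $\mathrm{Yes}_j$.* Condition on $i^*=i$, on $v_1,\dots,v_N$, and on the pairs of the other children. These data have the same law in both distributions. Put $\Gamma'=\Gamma g_i$.

The pair $(\Gamma',u_i)$ determines $\Gamma$, and hence the messages of the other children. So $(\Gamma,u,M)$ is a fixed function of $(\Gamma',u_i,\Pi_i(\Gamma'Z_i))$. By Lemma A.1, in each distribution the law of $(\Gamma',Z_i,u_i)$ is within $\epsilon$ of that of $(\Gamma,Z_i,u_i)$. The distance is therefore at most $\delta_{j-1}+2\epsilon$.

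Summing over the levels gives $\delta_h\le h\sqrt{s/N}+2h\epsilon\le0.05$. ∎

The next lemma handles deterministic messages that are longer by a factor of order $d$.

**Lemma A.4.** *Let $k\ge256\ln(200h)$ and $s\le kN/(256h)$. For every deterministic $s$-bit protocol on $T_{N,h}$, there are inputs $A,A'$ with the same summary, and a query $x$, such that $\|Ax\|_p\le\alpha$ and $\|A'x\|_p\ge\beta$.*

*Proof.* Let $\mathcal Z_j$ be the support of $Z$ under $\mathrm{No}_j$. Since $Z$ and $u$ are independent, $\mathrm{No}_j$ has support $\mathcal Z_j\times\mathcal C_j$.

For an integer matrix $\Gamma$, call $(\Gamma,Z,u)$ *confusable* for a protocol $\Pi$ on $T_{N,j}$ if some $Z'\in\mathcal Z_j$ satisfies
$$\Pi(\Gamma Z')=\Pi(\Gamma Z)\qquad\text{and}\qquad\|Z'^Tu\|_\infty\ge(k/2)^j.$$
Let $\eta_j$ be the supremum, over $s$-bit protocols, of the probability under $\mathrm{No}_j$ that $(\Gamma,Z,u)$ is not confusable. Then $\eta_0=0$.

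Fix $j\ge1$ and $\Pi$, and write $M=\Pi(\Gamma Z)$. Call child $i$ *good* if $(\Gamma g_i,Z_i,u_i)$ is confusable for $\Pi_i$. For a message $m$, define $V(\Gamma,m)\subseteq\mathcal C_j$ as follows. It contains $v$ if some outcome of $(Z_i,u_i,v_i)_{i\le N}$ produces $m$ under $\Gamma$ and has a good child $i$ with $v_i=v$.

Suppose some $v\in V(\Gamma,M)$ has $\langle u,v\rangle\ge k/2$. Take an outcome and a good child $i$ that place $v$ in this set. Replace $Z_i$ by the matrix $Z_i'$ that makes this child good, and keep $g_i$. The resulting matrix lies in $\mathcal Z_j$ and still produces $M$. By (1), it shows that $(\Gamma,Z,u)$ is confusable.

Put $\kappa=1/(2h)$ and $\theta=e^{-k/32}$. If $(\Gamma,Z,u)$ is not confusable, then one of three events occurs.

1. *Fewer than $\kappa N$ children are good.* By Lemma A.1, each child fails to be good with probability at most $\eta_{j-1}+\epsilon$. By Markov's inequality, this event has probability at most $(\eta_{j-1}+\epsilon)/(1-\kappa)$.

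2. *At least $\kappa N$ children are good, and $V(\Gamma,M)$ has density at most $\theta$ in $\mathcal C_j$.* Then at least $\kappa N$ of the $v_i$ lie in $V(\Gamma,M)$. Fix $\Gamma$ and a message $m$ whose set has density at most $\theta$. The probability that $\kappa N$ of the $v_i$ lie in $V(\Gamma,m)$ is at most $(e\theta/\kappa)^{\kappa N}\le e^{-kN/(128h)}$. A union bound over the $2^s$ messages gives at most $e^{-kN/(256h)}\le e^{-k/256}$.

3. *$V(\Gamma,M)$ has density above $\theta$, and $u$ is at Hamming distance more than $k/4$ from it.* For the uniform measure on the $k$-cube, $\Pr[V]\cdot\Pr[\mathrm{dist}(\cdot,V)\ge t]\le e^{-t^2/k}$ (Talagrand, 1995, Proposition 2.1.1). As $u$ is independent of $(\Gamma,M)$, this event has probability at most $e^{-k/16}/\theta=e^{-k/32}$.

The last two probabilities sum to at most $\epsilon$. Hence $\eta_j\le(\eta_{j-1}+2\epsilon)/(1-\kappa)$, and so
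$$\eta_h\le2h\epsilon(1-\kappa)^{-h}\le0.04.$$
By Lemma A.2, some confusable triple also has $\|Z^Tu\|_p\le\alpha$. Take $A=(\Gamma Z)^T$, $A'=(\Gamma Z')^T$ and $x=\Gamma^{-T}u$. ∎

**Proof of Theorem 3.1.** By Fact 1 we may take $T=T_{N,h}$. We may also assume $D^*>1$. Then
$$d/h\ge c^{-2}\,\bar p\,N^{2/p}\ge c^{-2}\ln N.$$
As $h\le d\le N$, for small $c$ this gives $k\ge d/(2h)$ and $k\ge256\ln(200h)$. Also, for small $c$,
$$\frac\beta\alpha=\frac1{10}\left(\frac{\sqrt{k/\bar p}}{2eN^{1/p}}\right)^h\ge4D^*.\tag{2}$$

For a deterministic protocol, Lemma A.4 gives $\beta\le Q(x)\le D\alpha$.

For a randomized protocol, suppose $D<\beta/\alpha$. By Lemma A.2, the event $Q(x)\ge\beta$ has probability at least $0.9$ under $\mathrm{Yes}_h$ and at most $0.11$ under $\mathrm{No}_h$. For each setting of the coins, this event is determined by $(\Gamma,u,\Pi(\Gamma Z))$. This contradicts Lemma A.3. ∎

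## B Proofs for Section 4

**Lemma B.1.** *Let $2\le p<\infty$, $r\ge2$ and $\lambda=(\log^2r/r)^{1/p}$. Let $f$ be an $L_p$-norm in dimension at most $d$. There are a matrix $B$ with $r$ rows and a square matrix $S$ such that $\tilde f(y)=(\|By\|_p^p+\|Sy\|_2^p)^{1/p}$ satisfies $f\le\tilde f\le\Delta f$, where $\Delta=C(1+\lambda\sqrt d)$.*

*Proof.* By Theorem 2.2, after a change of variables $f(y)^p=\int|\langle\theta,y\rangle|^p d\nu$ with $\nu$ on the unit sphere. Jensen's inequality gives $f(y)\ge\|y\|_2/\sqrt d$. Let $\hat\nu$ be the empirical measure of $r$ independent samples from $\nu$, and let $\hat f$ be the corresponding seminorm.

Put $J=\lceil\log r\rceil$, and let $t$ range over $2^{-1},\dots,2^{-J}$. Define $\pi_t(z)=\nu\{|\langle\theta,z\rangle|>3t/4\}$, and define $\hat\pi_t$ likewise from $\hat\nu$. Set
$$\phi_t^+=r\big((\ln2)\,\hat\pi_t-\pi_t\big),\qquad\phi_t^-=r\big(\pi_t/2-(\ln2)\,\hat\pi_t\big).$$
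For fixed $z$, the variable $r\hat\pi_t(z)$ is binomial. Hence
$$\mathbb E\,e^{\phi_t^+}=(1+\pi_t)^re^{-r\pi_t}\le1,\qquad\mathbb E\,e^{\phi_t^-}=(1-\pi_t/2)^re^{r\pi_t/2}\le1.$$

Let $G_{t,y}$ be the Gaussian measure with mean $y$ and covariance $\sigma_t^2\,\mathrm{Id}$, where $\sigma_t^2=t^2/(32\ln 2r)$. The $2J$ integrals $\int e^{\phi_t^\pm}dG_{t,0}$ have expected sum at most $2J$. Fix a sample for which each is at most $2J$.

For a unit vector $y$, the relative entropy of $G_{t,y}$ with respect to $G_{t,0}$ is $1/(2\sigma_t^2)$. The Donsker–Varadhan inequality therefore gives, for all unit $y$,
$$\int\phi_t^\pm\,dG_{t,y}\le\frac1{2\sigma_t^2}+\ln2J=O\!\left(\frac{\log r}{t^2}\right).\tag{3}$$
For a unit vector $\theta$ and $z\sim G_{t,y}$, we have $|\langle\theta,z-y\rangle|>t/4$ with probability at most $1/r$. Hence
$$\nu\{|\langle\theta,y\rangle|>t\}-\tfrac1r\le\int\pi_t\,dG_{t,y}\le\nu\{|\langle\theta,y\rangle|>t/2\}+\tfrac1r,$$
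and the same holds for $\hat\nu$ and $\hat\pi_t$. Combining this with (3) yields
$$\hat\nu\{|\langle\theta,y\rangle|>t\}\le2\,\nu\{|\langle\theta,y\rangle|>t/2\}+O\!\left(\frac{\log r}{rt^2}\right),\tag{4}$$
as well as the inequality with $\nu$ and $\hat\nu$ exchanged.

For $0\le w\le1$ we have
$$w^p\le r^{-p}+\sum_t(2t)^p\mathbf 1[w>t],\qquad\sum_t(2t)^p\mathbf 1[w>t/2]\le2(4w)^p.$$
Multiply (4) by $(2t)^p$ and sum over $t$, using $t^{p-2}\le1$. This gives $\hat f(y)^p\le4^{p+1}f(y)^p+O(2^p\lambda^p)$, and symmetrically. By homogeneity,
$$\hat f(y)\le C\big(f(y)+\lambda\|y\|_2\big),\qquad f(y)\le C\big(\hat f(y)+\lambda\|y\|_2\big).$$
Take $\tilde f(y)=2C(\hat f(y)^p+\lambda^p\|y\|_2^p)^{1/p}$ and use $\|y\|_2\le\sqrt d\,f(y)$. ∎

**Proof of Theorem 4.1.** Consider a node of height $t$, and let $A_0$ consist of the rows below it. The node sends a matrix $W$ of linearly independent rows of $A_0$ and an $L_p$-seminorm $f_0$, satisfying
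$$\|A_0x\|_\infty\le d^t\|Wx\|_\infty,\qquad\|A_0x\|_p\le f_0(x)\le(3\Delta)^t\|A_0x\|_p.$$
A leaf's row provides both.

An internal node takes $W$ to be a maximum-volume basis among the rows it receives, which preserves the first invariant. The $\ell_p$-sum of its children's seminorms vanishes exactly on $\ker W$. It therefore equals $f(Wx)$ for an $L_p$-norm $f$. Apply Lemma B.1 to $f$, making a fixed choice among the valid pairs $(B,S)$. The invariants give
$$\|y\|_\infty\le\tilde f(y)\le n(3\Delta d)^t\|y\|_\infty.$$

The upper bound shows that the entries of $B$ and $S$ are at most $n(3\Delta d)^h$ in absolute value. Round them to multiples of $1/(4rd)$. This changes $\tilde f(y)$ by at most $\|y\|_\infty/4\le\tilde f(y)/4$. Twice the rounded seminorm thus lies between $\tilde f$ and $3\tilde f$. Evaluating it at $Wx$ gives an $f_0$ that satisfies the second invariant.

The message has $O(rd)$ entries. Since $\Delta=O(\sqrt d)$ and $r\le n$, each takes $O(\log n+h\log d)$ bits. ∎

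**Proof of Corollary 4.2.** For the lower bound, apply Theorem 3.1 with $N=\lceil h^2s/(cd)\rceil$. Here $d\le N\le F$, so $\rho_N(T_{F,h})=h$. For the upper bound, apply Theorem 4.1 with $r=\Theta(s/(d\log d))$. ∎

**Proof of Theorem 4.3.** For the lower bound we may assume $s\ge d^{1+q/2}$. Put $N=\lceil s\log^2n/(cd)\rceil=d^{q/2+o(1)}$ and $h=\lfloor\log_Nn\rfloor$. Then $h\to\infty$, so $N^h=n^{1-o(1)}$. Also $h\bar p=d^{o(1)}$. Theorem 3.1 on $T_{N,h}$ gives distortion at least
$$\big(d^{1/2-o(1)}N^{-1/p}\big)^h=N^{h(1/q-1/p-o(1))}=n^{1/q-1/p-o(1)}.$$

For the upper bound, use Theorem 4.1 with exponent $q$ and $r=\lceil d^{q/2}\log^3d\rceil$. Each level then loses a constant factor. Apply Fact 3 with $F=\lceil\log d\rceil$. There are $o(\log n)$ levels, so we obtain a mergeable $\ell_q$ summary with $d^{1+q/2+o(1)}$ bits and distortion $n^{o(1)}$. Finally, $\|Ax\|_p\le\|Ax\|_q\le n^{1/q-1/p}\|Ax\|_p$. ∎

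## C Proofs for Section 5

**Proof of Theorem 5.1.** The lower bound is Theorem 3.1 with $h=\rho$, since $\rho\ln N\le\ln n$ by Fact 1.

For the upper bound, a node of rank $0$ forwards all its rows, of which there are fewer than $N$. Each minimal node of positive rank starts a fresh copy of the algorithm of Theorem 2.3. Every other node of positive rank takes over the copies held by its children of the same rank. In either case, the node feeds all rows stored by its lower-rank children into one of its copies, and then forwards its copies. There are fewer than $N$ of them.

For a node of rank $j\ge1$, the maximal descendants of smaller rank partition the leaves below it. The rows they store are exactly the rows fed to its copies. By induction on $j$, its stored rows have distortion $(Cd\log n)^{j/2}$. ∎

The next lemma is a simple form of the argument of Barvinok (2014).

**Lemma C.1.** *Let $\ell\ge1$ and $\Delta=22(2+k/\ell)^2$. Every finite $X\subset\mathbb R^k$ has a subset $Y$ with $|Y|\le k2^\ell$ such that each $a\in X$ can be written as $\sum_{b\in Y}c_bb$ with $\sum|c_b|\le\Delta$.*

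*Proof.* Put $w=2+k/\ell$ and $t=\max\{1,\lfloor\ell/(4w)\rfloor\}$, so that $t\ge\ell/(8w)$. The tensors $a^{\otimes t}$ span a space of dimension at most $P=\binom{k+t-1}{t}$, and
$$P^{1/t}\le e(1+k/t)\le8ew^2\le\Delta.$$
If $t=1$ then $P=k$. Otherwise $\log P\le\frac{\ell}{4w}\log(22w^2)\le\ell$.

Choose $Y$ so that its tensors form a maximum-volume basis. Pairing with $x^{\otimes t}$ gives $|\langle a,x\rangle|^t\le P\max_{b\in Y}|\langle b,x\rangle|^t$ for all $x$. Taking $t$th roots and applying the separation theorem proves the claim. ∎

**Proof of Theorem 5.2.** Split the columns into $h$ blocks of size at most $k=\lceil d/h\rceil$. Each vector carries a *type* $j$ and vanishes on all blocks before block $j$. Input rows have type $1$. Let $\Delta$ be as in Lemma C.1, and let $\xi>0$ be a precision fixed below. Every internal node runs Algorithm 1.

> **Algorithm 1: Reduce by block elimination**
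>
> For $j=1,\dots,h$:
> 1. Let $X_j$ be the vectors of type $j$, whether received or created in round $j-1$.
> 2. Choose pivots $Y_j\subseteq X_j$ by applying Lemma C.1 to their $j$th blocks.
> 3. Write each remaining $a\in X_j$ as $\sum_{b\in Y_j}c_bb+a'$, where $\sum|c_b|\le\Delta$ and $a'$ vanishes on blocks $1,\dots,j$. Give $a'$ type $j+1$. (If $j=h$, then $a'=0$.)
>
> Send $Y_1,\dots,Y_h$ with entries rounded to the nearest multiple of $\xi$. Also send the exact Gram matrix of the input rows below the node.

Fix $x$ and put $\zeta=\xi\|x\|_1$. Give the root level $h$, its children level $h-1$, and so on. Let $M(t,j)$ be the largest value of $|\langle b,x\rangle|$ over type-$j$ vectors $b$ sent from level $t$, or $0$ if there are none. Let the rows of $U$ be the vectors sent by the root.

*Upper estimate.* Step 3 multiplies the largest value of $|\langle\cdot,x\rangle|$ by at most $1+\Delta$ while raising the type by one. Rounding adds at most $\zeta$ per level. By induction on $t$ and $j$,
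$$M(t,j)\le(1+\Delta)^{j-1}\big(\|Ax\|_\infty+t\zeta\big).\tag{5}$$

*Lower estimate.* Unrolling step 3 writes a received vector of type $j$ in terms of pivots of types $i\ge j$, with total coefficient at most $\Delta$ for each type. Hence $M(t-1,j)\le\Delta\sum_{i\ge j}(M(t,i)+\zeta)$. With $M'(t,j)=M(t,j)+t\zeta$, this implies
$$M'(t-1,j)\le\Delta\sum_{i\ge j}M'(t,i).$$
Iterating from any leaf to the root gives one term for each nondecreasing sequence of types. There are at most $\binom{2h-1}{h}\le4^h$ such sequences, so
$$\|Ax\|_\infty\le(4\Delta)^h\big(\|Ux\|_\infty+h\zeta\big).\tag{6}$$

*Precision.* Using $A^TA$, replace the query $x$ by its projection onto the row space of $A$. This leaves $Ax$ unchanged. The nonzero eigenvalues of $A^TA$ are at most $n^{O(1)}$, and their product is a positive integer. Thus $\|Ax\|_\infty\ge n^{-O(d)}\|x\|_1$. We can therefore choose $\xi$ with $\log(1/\xi)=O(d\log n+h\log d)$ so that $(4\Delta)^hh\zeta\le\frac12\|Ax\|_\infty$.

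By (5) and (6), the estimate $Q(x)=2(4\Delta)^h\|Ux\|_\infty$ has distortion at most
$$4\big(4\Delta(1+\Delta)\big)^h=\big(2+d/(h\ell)\big)^{O(h)}.$$
A message contains at most $hk2^\ell$ vectors. Applying (5) to the coordinate vectors shows that each entry takes $O(d\log n+h\log d)$ bits. ∎

**Proof of Theorem 5.3.** For the lower bound take $N=s^2$. Fact 2 gives $n\le s^{4(\rho+1)}$, so $\rho\ge1/(8\gamma)$. Since $s\ge d^C$ and $\log n\le d$, we have $s\le cN/\log^2n$. Theorem 5.1 now gives distortion at least $(d/\log n)^{\rho/4}$, provided $d/\log n$ exceeds a suitable constant. The bound applies to mergeable summaries because they run on a balanced binary tree.

For the upper bound take $\ell=\lfloor\frac14\log s\rfloor$, $F=2^\ell$ and $h=\lceil(\log n)/\ell\rceil=O(1/\gamma)$. Theorem 5.2 and Fact 3 give a mergeable summary with $\sqrt s\,\mathrm{poly}(d)\le s$ bits and distortion $(2+d/\log n)^{O(1/\gamma)}$. It runs on every tree. ∎

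## D Proofs for Section 6

Let $\Lambda=n^{O(1)}$ be an integer that bounds the operator norm, from $\ell_p$ to $\ell_p$ for every $p$, of all inputs constructed in Appendix A. For any vector $y$ and scalar $t$,
$$|t|\,\|Ax\|_p\le\|Ay\|_p+\Lambda\|y-tx\|_p.\tag{7}$$

**Proof of Theorem 6.1.** Assume $D^*>1$. Place instances $(A_1,x_1)$ and $(A_2,x_2)$ from Appendix A in the two copies of $T$, with zero targets. Use the $2d$ remaining rows to form the problem in variables $(y_1,y_2,t)$ whose residual vector is
$$\big(A_1y_1,\ \ \Lambda(y_1-tx_1),\ \ A_2y_2,\ \ \Lambda(y_2-(1-t)x_2)\big).$$
Suppose the approximation factor satisfies $D<\beta/(4\alpha)$.

If $\|A_1x_1\|_p\ge\beta$ and $\|A_2x_2\|_p\le\alpha$, then the point $(0,x_2,0)$ has cost at most $\alpha$. By (7), the returned solution has $|t|\le2D\alpha/\beta<1/2$. If the roles of the instances are exchanged, the same argument gives $|1-t|<1/2$. So the output distinguishes the two cases.

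The root sees only $x_1$, $x_2$ and the two summaries. For a deterministic protocol, Lemma A.4 applied to each copy makes these identical in the two cases.

For a randomized protocol, draw one instance from $\mathrm{Yes}_h$ and the other independently from $\mathrm{No}_h$. By Lemma A.3, the root's views under the two orders are within total variation distance $0.1$. Yet the output identifies the order with probability at least $0.89$.

In both cases we have a contradiction, so $D\ge\beta/(4\alpha)\ge D^*$ by (2). ∎

**Proof of Proposition 6.2.** Assume $\varepsilon\le1$. Use the instance of Appendix A for the $\ell_\infty$ norm, with $h=1$ and $N=1200s$. Then $\alpha=O(\sqrt{d\log s})$ and $\beta=(d-1)/2$. Put $\tau=\lceil\sqrt{\alpha\beta}\rceil$. Stream, in this order, the rows of the problem in variables $(y,t)$ whose residual vector is
$$\big(Ay,\ \ \Lambda(y-tx),\ \ \tau t-\tau\big).$$
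The target has one nonzero entry, so $\|b\|_p=\tau$ for every $p$.

Under $\mathrm{Yes}_1$ the zero vector costs $\tau$, so a correct output costs at most $2\tau$. By (7) it satisfies $t\le4\tau/\beta$. The output depends only on the coins, on $x$, and on the memory after reading $A$. By Lemma A.3, the event $t\le4\tau/\beta$ therefore has probability at least $0.85$ under $\mathrm{No}_1$.

Under $\mathrm{No}_1$, with probability at least $0.89$, the point $(x,1)$ costs at most $\alpha$ and the output is correct. In that case $\tau(1-t)\le\alpha+\varepsilon\tau$.

These two events intersect, which gives
$$1-\varepsilon\le\frac\alpha\tau+\frac{4\tau}\beta=O\big((\log s/d)^{1/4}\big).\qquad∎$$
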